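# Optimal Control of Linear Complementarity Systems: Well-posed, non-Zeno optimality systems in complementarity form can need quadratically many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

For quadratic optimal control of a linear complementarity system (LCS) with $n$ states, the stationarity conditions are known to form an LCS with inequality constraints and $2n$ states. We ask how many states such a system needs to generate optimal controls as outputs of unique, piecewise analytic solutions. The endpoints are fixed, the complementarity matrix $D$ is a P-matrix, the input feedthrough $E$ is invertible, and $U$ is the control weight. If $D$ and $EU^{-1}E^\intercal$ are diagonal, $2n$ states suffice. In every other case we prove two quadratic lower bounds, each on an open family of optimal controls. For every $n\ge4$, some minimum-energy problem needs between $n(n+1)/2$ and $n(n+3)/2$ states, with arbitrary initialization allowed. With $m$ inputs and $n\ge\max(m,3)$, almost every problem needs between $2n^2$ and $2n^2+3n$ states, if the initialization is semialgebraic in the initial state and adjoint. The proofs combine Ax's theorem with Newton polytopes.

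## 1 Introduction

This article concerns the form that optimality conditions can take for the problem

$$\min\ J=\int_0^T\big(x^\intercal Qx+u^\intercal Uu\big)\,dt, \tag{1}$$

$$\text{subject to}\quad\begin{cases}\dot x=Ax+Bv+Fu,\\ 0\le v\perp w=Cx+Dv+Eu\ge0,\\ x(0)=x_0,\quad x(T)=x_T.\end{cases} \tag{2}$$

Here $x(t)\in\mathbb R^n$, $u(t),v(t),w(t)\in\mathbb R^m$ and $u\in L^2$. Throughout, $U$ is positive definite, $Q$ is positive semidefinite, $E$ is invertible, and $D$ is a P-matrix (its principal minors are positive). Put $W=(EU^{-1}E^\intercal)^{-1}$. We call $(D,E,U)$ *uncoupled* if $D$ and $W$ are both diagonal, and *coupled* otherwise.

Building on Guo and Ye [5], Vieira, Brogliato and Prieur [16, Theorem 2] wrote the stationarity conditions of (1)(2) as an LCS with inequality constraints. Its state is the pair $(x,p)\in\mathbb R^{2n}$ of state and adjoint. The Weierstrass condition appears there as a separate requirement. Their indirect method applies shooting to the LCS alone, and shooting needs the initial state to determine the trajectory. It is therefore natural to look for a better LCS, possibly with more states, whose initial value problem does determine the optimal control.

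Related work includes stationarity conditions in discrete time [7] and solvers for the discretized problem [9, 12]. We know of no earlier superlinear lower bound on the dimension of an optimality system in complementarity form. The closest tools come from two other areas. Obstructions to mixed-integer representability [11] concern static sets, and do not apply once extra differential states are allowed. Realization theory for piecewise linear systems [17] relates dimension to the linear pieces of a signal, but here each piece is generated by $2n$ states. Our bounds come instead from the switching times. The main difficulty is that extra states might store these times, or compute them through mode changes that are invisible in the output.

The results are as follows. A solution is called *regular* if it is piecewise analytic and uniquely determined by its initial state (Definition 1).

- Section 2 writes the full normal maximum principle as an LCS with inequality constraints and $2n^2+3n$ states, with a quadratic initialization. For uncoupled data, $2n$ states suffice.
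- Section 3 studies the switching times that regular solutions can produce.
- Section 4 treats coupled data. For $n\ge4$, Theorem 1 gives a problem whose optimal controls cannot all be outputs of regular solutions in dimension below $n(n+1)/2$. No assumption is made on how the initial state is chosen. For $n\ge\max(m,3)$, Theorem 2 gives the bound $2n^2$ for almost all problems, under semialgebraic initialization. Both bounds are sharp up to $O(n)$.
- Theorem 3 drops regularity. On the family of Theorem 2, any necessary condition in LCS form with state $(x,p)$ has a boundary value problem with non-isolated solutions.

Section 5 concludes. The Appendix states the quoted theorems and contains one deferred proof.

**Notation and definitions** We write $\overline n=\{1,\dots,n\}$, $\langle a,b\rangle_W=a^\intercal Wb$ and $|a|_W^2=\langle a,a\rangle_W$. The complementarity cone is $\mathcal C=\{(v,w)\in\mathbb R^{2m}:0\le v\perp w\ge0\}$, and $\mathbb J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. A function is *piecewise analytic* if it has finitely many pieces, each extending analytically to its closed interval. A *jump* is a time at which the one-sided limits differ. The Newton polytope $\operatorname{Newt}(P)$ of a Laurent polynomial $P$ is the convex hull of its exponents.

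## 2 The maximum principle for (1)(2) as an LCS

### 2.1 Preliminaries

#### 2.1.1 Constrained LCS

**Definition 1.** *A* constrained LCS of dimension $N$ *is a system*

$$\dot\xi=\mathsf A\omega,\qquad u=\mathsf B\omega,\qquad 0\le\mathsf C\omega\perp\mathsf D\omega\ge0,\qquad \mathsf E\omega\ge0,\qquad\omega=(\xi,\eta), \tag{3}$$

*with constant matrices, state $\xi\in\mathbb R^N$, output $u\in\mathbb R^m$, and any finite number of algebraic variables $\eta$. Its* graph *is the set of triples $(\xi,\dot\xi,u)$ that satisfy (3) for some $\eta$.*

*A* solution *is a pair $(\xi,u)$, with $\xi$ absolutely continuous and $u$ measurable, whose triple lies in the graph almost everywhere. A solution on $[0,T]$ is* regular *if it is piecewise analytic and, for each $T'\le T$, it is the only solution on $[0,T']$ starting from $\xi(0)$.*

When its parameter $\zeta$ is constant, the optimality system [16, (14)] is a constrained LCS of dimension $2n$.

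A graph is a finite union of polyhedral cones. Conversely, any such union $\Pi_1\cup\dots\cup\Pi_k$ is a graph. Indeed, write the triple as $\sum_i\omega_i$ and impose $\omega_i\in\Pi_i$, $\|\omega_i\|_\infty\le t_i$ and $0\le t_i\perp\sum_{j\ne i}t_j\ge0$.

#### 2.1.2 Extremals

Put $y=(v,w)$ and $G=(-D\ \ I)$, with columns $g_1,\dots,g_{2m}$. Then $u=E^{-1}(Gy-Cx)$, and (2) becomes $\dot x=\tilde Ax+\tilde By$ with $y\in\mathcal C$, where

$$\tilde A=A-FE^{-1}C,\qquad \tilde B=(B-FE^{-1}D\quad FE^{-1}).$$

Let $z=(x,p)$, $\tilde Q=Q+C^\intercal WC$ and $Lz=G^\intercal WCx+\tilde B^\intercal p$. The normal Hamiltonian is

$$\mathcal H(z,y)=H_0(z)+\varphi_{Lz}(y),\qquad H_0=p^\intercal\tilde Ax-\tfrac12x^\intercal\tilde Qx,\qquad \varphi_c(y)=c^\intercal y-\tfrac12|Gy|_W^2. \tag{4}$$

A *mode* is a set $S\subset\overline{2m}$ containing at most one index from each pair $\{i,m+i\}$. Since $D$ is a P-matrix, the columns of $G$ indexed by a mode are independent, and $G$ is injective on $\mathcal C$. Hence $\varphi_c$ is strongly concave on each of the $2^m$ orthants that make up $\mathcal C$. Let $h(c)$ be its maximum on $\mathcal C$, and $Y(c)$ the set of maximizers.

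**Definition 2.** *An* extremal *is a solution of*

$$\dot z=\mathbb J\big(\nabla H_0(z)+L^\intercal y\big),\qquad y\in Y(Lz)\quad\text{a.e.} \tag{5}$$

*Its control is $u=E^{-1}(Gy-Cx)$.*

This is the normal maximum principle, including the global Weierstrass condition.

For a mode $S$, let $y^S(c)$ maximize $\varphi_c$ over all vectors supported in $S$, without sign constraints. Let $h_S(c)$ be the maximal value. Then $y^S$ is linear, $h_S$ is a positive definite quadratic form in the coordinates $c_S$, and $\nabla h_S=y^S$. An element of $Y(c)$ with support $S$ equals $y^S(c)$. When $y=y^S(Lz)$, equation (5) reads $\dot z=\mathcal A_Sz$, where $\mathcal A_Sz=\mathbb J\nabla(H_0+h_S\circ L)(z)$.

### 2.2 Exact optimality systems

The next proposition uses two standard devices: disjunctive formulations [2], and the lift $z\mapsto zz^\intercal$, familiar from switched linear systems [3].

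**Proposition 1.**

1. *For uncoupled data, there is a constrained LCS with state $z$ whose solutions are exactly the extremals with their controls.*
2. *For all data, there is a constrained LCS of dimension $2n^2+3n$ whose solutions from $(z_0,z_0z_0^\intercal)$ are exactly the pairs $((z,zz^\intercal),u)$, where $z$ is an extremal from $z_0$ and $u$ is its control.*
3. *If $C=0$ and $Q=0$, the controls of extremals are generated in the same way with the state $(p,pp^\intercal)$, of dimension $n(n+3)/2$.*

*Proof.* 1. On $\mathcal C$, the function $\varphi_c$ agrees with the concave function

$$c^\intercal y-\tfrac12\sum_i\big(|g_i|_Wv_i+|g_{m+i}|_Ww_i\big)^2 .$$

When the terms in parentheses are fixed, this function is affine on a product of segments, and the vertices of that product lie in $\mathcal C$. Its maxima on $\mathcal C$ and on $\mathbb R^{2m}_+$ therefore agree. Thus $Y(c)$ consists of the points of $\mathcal C$ that satisfy its Karush–Kuhn–Tucker conditions on $\mathbb R_+^{2m}$. These are linear complementarity conditions.

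2. Take the state $(z,Z)$ with $Z$ symmetric. Let $\ell_S$ be the linear form with $\ell_S(zz^\intercal)=h_S(Lz)$. Require that, for some mode $S$,

$$y^S(Lz)\ge0,\qquad \dot z=\mathcal A_Sz,\qquad \dot Z=\mathcal A_SZ+Z\mathcal A_S^\intercal,\qquad u=E^{-1}(Gy^S(Lz)-Cx),$$

and that, for every mode $R$,

$$\ell_S(Z)\ge\ell_R(Z)\quad\text{or}\quad y^R_j(Lz)\le0\ \text{ for some }j\in R.$$

This defines a finite union of polyhedral cones. If $Z(0)=z_0z_0^\intercal$, Gronwall's lemma gives $Z=zz^\intercal$ along every solution. Taking for $R$ the support of a maximizer then shows that $y^S(Lz)\in Y(Lz)$. Conversely, suppose $y^S(Lz)\in Y(Lz)$. Whenever the second alternative fails, $y^R(Lz)$ lies in $\mathcal C$, so the first alternative holds.

3. Here $\dot p=-A^\intercal p$, $Lz=\tilde B^\intercal p$ and $u=E^{-1}Gy$. The construction in part 2 can therefore be carried out without $x$. □

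### 2.3 Curved switching surfaces and sufficiency

Coupling always produces a switch across a quadric of rank three.

**Lemma 1.** *Suppose the data are coupled. There are disjoint modes $S,S'$ of sizes two and one, a point $\bar c$ with $h_S(\bar c)=h_{S'}(\bar c)$, an open ball $\mathcal V$ around $\bar c$, and $\epsilon_0>0$ with the following properties. For $c\in\mathcal V$, the vectors $y^S(c)$ and $y^{S'}(c)$ lie in $\mathcal C$ and have supports $S$ and $S'$. Moreover, for each $y\in\mathcal C$ there is $R\in\{S,S'\}$ such that*

$$\varphi_c(y)\le h_R(c)-\epsilon_0|y-y^R(c)|^2. \tag{6}$$

*Proof.* Let $\hat g_j=g_j/|g_j|_W$ and $\nu_i=\hat g_{m+i}-\hat g_i$. The $i$-th coordinate of $\nu_i$ is positive, so $\nu_i\ne0$.

Suppose that $\langle\nu_i,g_l\rangle_W=0$ whenever $l\notin\{i,m+i\}$. Then the $\nu_i$ form a $W$-orthogonal basis, and both $g_i$ and $g_{m+i}$ are multiples of $\nu_i$. This makes $D$ and $W$ diagonal, a contradiction. Hence there are a pair $\{j,j'\}=\{i,m+i\}$ and an index $l$ outside it such that

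$$\langle\hat g_j,g_l\rangle_W<\langle\hat g_{j'},g_l\rangle_W .$$

Set $S=\{j,l\}$ and $S'=\{j'\}$. Choose a $W$-unit vector $r=ag_j+\delta g_l$ with $a>0$ and $\delta>0$ small. Define

$$\bar c_j=\langle g_j,r\rangle_W>0,\qquad \bar c_l=\langle g_l,r\rangle_W<\langle g_l,\hat g_{j'}\rangle_W,\qquad \bar c_{j'}=|g_{j'}|_W,$$

and take all other coordinates of $\bar c$ negative and large in modulus. Then $Gy^S(\bar c)=r$, $Gy^{S'}(\bar c)=\hat g_{j'}$ and $h_S(\bar c)=h_{S'}(\bar c)=\frac12$.

We have $\partial_k\varphi_c(y)=c_k-\langle g_k,Gy\rangle_W$. So on an orthant of $\mathcal C$, the maximizer of $\varphi_{\bar c}$ is:

- $y^{S'}(\bar c)$, if the orthant uses $j'$;
- $y^S(\bar c)$, if it uses $j$ and $l$;
- $y^{\{j\}}(\bar c)$, if it uses $j$ but not $l$.

In each case the remaining partial derivatives on that orthant are strictly negative. The description therefore persists near $\bar c$. Strong concavity gives (6) in the first two cases. In the third case $h_{\{j\}}(\bar c)<h_S(\bar c)$, so (6) holds with $R=S$ after decreasing $\mathcal V$ and $\epsilon_0$. □

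For coupled data we fix these objects and put $\mathfrak q=h_S-h_{S'}$. This quadratic form has rank three, and $\nabla\mathfrak q=y^S-y^{S'}$ does not vanish on $\mathcal V$. By (6), $Y(c)\subset\{y^S(c),y^{S'}(c)\}$ on $\mathcal V$, and the sign of $\mathfrak q(c)$ selects the maximizer. Since $G$ is injective on $\mathcal C$, the control jumps when this sign changes.

**Lemma 2.** *Let $(x^*,p,y^*)$ be an extremal with cost $J^*$, and put $c=L(x^*,p)$. Let $(x,y)=(x^*+\delta x,y^*+\delta y)$ be admissible with the same endpoints. Then*

$$\tfrac12(J-J^*)=\int_0^T\Big(h(c)-\varphi_c(y)+\tfrac12\delta x^\intercal\tilde Q\,\delta x-\delta x^\intercal C^\intercal WG\,\delta y\Big)dt. \tag{7}$$

*Proof.* Half the running cost equals $p^\intercal\dot x-\mathcal H(x,p,y)$. Subtract the two costs and integrate $p^\intercal\delta\dot x$ by parts. Then expand $\mathcal H$ in $x$, using $\nabla_x\mathcal H(x^*,p,y)=-\dot p+C^\intercal WG\,\delta y$. □

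## 3 Switching times of a constrained LCS

In this section we fix an arbitrary constrained LCS of dimension $N$.

### 3.1 Structure of regular solutions

The next proof uses consistent subspaces, as in the analysis of modes in [6].

**Lemma 3.** *There is a finite set of pairs $(\mathsf L,\mathsf g)\in\mathbb R^{N\times N}\times\mathbb R^{1\times N}$ with the following property. For every regular solution there are times $0=t_0<\dots<t_r$, including all jumps of $u$, and pairs $(\mathsf L_i,\mathsf g_i)$ from this set, such that $\tau_i=t_i-t_{i-1}$ and $\xi_i=\xi(t_i)$ satisfy*

$$\xi_i=e^{\mathsf L_i\tau_i}\xi_{i-1},\qquad \mathsf g_i\xi_i=0,\qquad t\mapsto\mathsf g_ie^{\mathsf L_it}\xi_{i-1}\ \text{ is not identically zero}. \tag{8}$$

*Proof.* Describe the cones of the graph by finitely many linear forms. Split $[0,T]$ into finitely many intervals such that, inside each, the solution is analytic and all these forms have constant sign. On such an open interval $I$, the triple $(\xi,\dot\xi,u)$ lies in the relative interior of one face $\Pi$ of one cone.

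Consider the subspaces $X\subset\mathbb R^N$ in which every $\xi\in X$ extends to a triple $(\xi,\xi',u)\in\operatorname{span}\Pi$ with $\xi'\in X$. A sum of such subspaces is again one, so there is a largest, which we call $X$. The span of $\xi(I)$ is such a subspace, so $\xi(t),\dot\xi(t)\in X$ on $I$. Choose matrices $\mathsf L,\mathsf Y$, depending only on $\Pi$, such that $\mathsf LX\subset X$ and $(\xi,\mathsf L\xi,\mathsf Y\xi)\in\operatorname{span}\Pi$ for all $\xi\in X$.

We claim that $\dot\xi=\mathsf L\xi$ and $u=\mathsf Y\xi$ on $I$. Suppose instead that $(a,b)=(\dot\xi-\mathsf L\xi,u-\mathsf Y\xi)$ is nonzero at some $t_*\in I$. Then $a\in X$ and $(0,a,b)\in\operatorname{span}\Pi$. Solve $\dot\chi=\mathsf L\chi+a$ with $\chi(t_*)=0$. The triple $(\chi,\dot\chi,\mathsf Y\chi+b)$ stays in $\operatorname{span}\Pi$. Adding a small multiple of it after $t_*$ gives a second solution on $[0,t_*+\delta]$ for small $\delta$. This contradicts regularity.

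Now define the times inductively. At $t_{i-1}$, take the face and matrices that are valid immediately to the right. Follow the flow of $\mathsf L$ for as long as it stays in the polyhedral cone

$$\mathcal K=\{\xi:(\xi,\mathsf L\xi,\mathsf Y\xi)\in\Pi\},$$

and let $t_i$ be the exit time. By uniqueness, this flow agrees with the given solution. It therefore cannot pass the next jump of $u$. At $t_i$, one of the forms defining $\mathcal K$ vanishes without vanishing identically along the flow. Take that form as $\mathsf g_i$.

Each step reaches at least the end of the current interval $I$. Hence the last jump is reached after finitely many steps. □

**Lemma 4.** *Let $O\subset\mathbb R^{n_0}$ be an open ball, and let $T_1<\dots<T_M$ be analytic functions from $O$ to $(0,T)$. Suppose that, for each $s\in O$, some regular solution has an output that jumps at every $T_k(s)$. Then, near some $\bar s\in O$, there are analytic functions $\xi_0(s),\tau_1(s),\dots,\tau_r(s)$ satisfying (8) with fixed pairs $(\mathsf L_i,\mathsf g_i)$, such that each $T_k$ is a partial sum of the $\tau_i$.*

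*If the given solutions start from $\Phi(s)$ with $\Phi$ semialgebraic, then $\xi_0$ can be taken algebraic over $\mathbb C(s)$.*

*Proof.* There are countably many choices of $r$, of the pairs, and of the indices at which the partial sums equal the $T_k$. For each choice, consider the set of $(s,\xi_0,\tau_1,\dots,\tau_r)$ satisfying (8) and these equalities. It is an analytic subset of an open set, hence a countable union of analytic submanifolds.

By Lemma 3, the projections of all these manifolds cover $O$. By Sard's theorem, one of the projections is a submersion at some point. It has a local analytic section there.

A semialgebraic $\Phi$ is analytic and algebraic on some smaller ball. In that case, work on this ball and add the equation $\xi_0=\Phi(s)$. □

### 3.2 Counting algebraic relations

Let $\mathbb F$ be the field of germs of meromorphic functions at $\bar s\in\mathbb C^{n_0}$, and let $K_*=\mathbb C(s)$. Below, $K$ denotes a field with $K_*\subset K\subset\mathbb F$. The letter $V$ denotes a finite-dimensional complex space of holomorphic germs vanishing at $\bar s$. Write

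$$K\langle V\rangle=K(\sigma,e^\sigma:\sigma\in V).$$

Let $\Omega_{\mathbb F/K}$ be the space of Kähler differentials. These are purely algebraic: elements of $\mathbb F$ are algebraically independent over $K$ exactly when their differentials are linearly independent over $\mathbb F$. Define

$$\mathcal T(V)=(\mathbb F\otimes_{\mathbb C}V)\oplus(\mathbb F\otimes_{\mathbb Q}V).$$

Let $\mathcal N_K(V)$ be the kernel of the $\mathbb F$-linear map

$$\mathcal T(V)\to\Omega_{\mathbb F/K},\qquad(a\otimes\sigma,\ b\otimes\sigma')\mapsto a\,\mathrm d\sigma+b\,e^{-\sigma'}\mathrm d(e^{\sigma'}).$$

Put $\operatorname{rel}_K(V)=\dim_{\mathbb F}\mathcal N_K(V)$. This number counts the algebraic relations between the elements of $V$ and their exponentials, beyond those imposed by linearity and the addition law. It is a variant of the predimension used for exponential fields [8].

An *exponential polynomial over $K$* is a finite formal sum $f(t)=\sum_\nu f_\nu(t)e^{\nu t}$ with $\nu\in\mathbb C$ and $f_\nu\in K[t]$. Its *exponents* are the $\nu$ with $f_\nu\ne0$. Those with exponents in a finitely generated group $\Lambda\subset\mathbb C$ form a Laurent polynomial ring $K[t][\Lambda]$ over $K[t]$.

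**Lemma 5.**

1. *$\operatorname{rel}_K(V\oplus V')=\operatorname{rel}_K(V)+\operatorname{rel}_{K\langle V\rangle}(V')$.*
2. *$\operatorname{rel}_K(V)\le\dim V+\operatorname{trdeg}(K/K_*)$.*
3. *If $\sigma\ne0$ is a root of a nonzero exponential polynomial over $K$, then $\operatorname{rel}_K(\mathbb C\sigma)\ge1$.*
4. *If $\operatorname{rel}_K(\mathbb C\sigma)=1$, then an irreducible element of $K[t][\Lambda]$ that vanishes at $\sigma$ divides every element that vanishes at $\sigma$.*

*Proof.* Part 1 holds because $\Omega_{\mathbb F/K\langle V\rangle}$ is the quotient of $\Omega_{\mathbb F/K}$ by the image of $\mathcal T(V)$.

For a basis $\sigma_1,\dots,\sigma_k$ of $V$, the definition gives

$$\operatorname{rel}_K(V)=\sup\Big[k(l+1)-\operatorname{trdeg}_KK\big(\sigma_i,e^{\mu_a\sigma_i}:i\le k,\ a\le l\big)\Big],$$

where the supremum is over finite $\mathbb Q$-independent families $\mu_1,\dots,\mu_l\in\mathbb C$. Part 3 follows at once. In part 4, the formula shows that the kernel of evaluation at $\sigma$ is a prime ideal of height at most one. The ring has unique factorization, so any irreducible element of this ideal generates it.

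For part 2, the $kl$ germs $\mu_a\sigma_i$ are $\mathbb Q$-independent modulo constants. They remain so after adjoining $\kappa s_1,\dots,\kappa s_{n_0}$, for all but countably many $\kappa\in\mathbb C$. The enlarged family has Jacobian rank $n_0$. By Ax's theorem (Theorem 4), this family and its exponentials have transcendence degree at least $kl+2n_0$ over $\mathbb C$.

Discard the $e^{\kappa s_j}$ and pass to the base field $K_*$. The degree is still at least $kl$. Passing to $K$ loses at most $\operatorname{trdeg}(K/K_*)$ more, and part 2 follows from the formula. □

In the situation of Lemma 4, put

$$K_0=K_*(\xi_0),\qquad \sigma_i=\tau_i-\tau_i(\bar s),\qquad V_i=\operatorname{span}_{\mathbb C}(\sigma_1,\dots,\sigma_i),\qquad V_0=\{0\}.$$

Then $\operatorname{trdeg}(K_0/K_*)\le N$. By (8), $\sigma_i$ is a root of the nonzero exponential polynomial

$$f_i(t)=\mathsf g_ie^{\mathsf L_i(t+\tau_i(\bar s))}\xi_{i-1} \tag{9}$$

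over $K_0\langle V_{i-1}\rangle$. Its exponents are eigenvalues of $\mathsf L_i$, so **$f_i$ has at most $N$ exponents**. Parts 1 and 3 of Lemma 5 also give

$$\operatorname{rel}_{K_0}(V_i)\ge\dim V_i. \tag{10}$$

### 3.3 A lower bound on the number of exponents

The terms of a Laurent polynomial along an edge of its Newton polytope form, up to a monomial, a polynomial in one variable. We call it the *edge polynomial*. The next argument belongs to the tradition of Ritt's factorization theory [14] and of Newton polytope methods [4].

**Lemma 6.** *Suppose $\operatorname{rel}_K(\mathbb C\sigma)=1$, and let $\mu_1,\dots,\mu_n$ be $\mathbb Q$-independent. Let $P\in K[X_1^{\pm1},\dots,X_n^{\pm1}]$ be irreducible, with $P(e^{\mu_1\sigma},\dots,e^{\mu_n\sigma})=0$. Suppose that each edge polynomial of $P$ has two nonzero roots whose ratio is not a root of unity.*

*Then every nonzero exponential polynomial $f$ over $K$ with $f(\sigma)=0$ has at least as many exponents as $\operatorname{Newt}(P)$ has vertices and edges together.*

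*Proof.* Let $\Lambda$ be generated by the $\mu_a$ and the exponents of $f$. Choose a subgroup $\Lambda'$ of finite index that has a basis containing $\mu_1,\dots,\mu_n$. With $X_a=e^{\mu_at}$, the polynomial $P$ is irreducible in $K[t][\Lambda']$.

For each character $\chi$ of $\Lambda/\Lambda'$, put $f^\chi=\sum_\nu\chi(\nu)f_\nu(t)e^{\nu t}$. The product $\hat f=\prod_\chi f^\chi$ is invariant under these twists, so it belongs to $K[t][\Lambda']$. It is nonzero and vanishes at $\sigma$. By Lemma 5(4), $P$ divides $\hat f$. In $\Lambda\otimes_{\mathbb Z}\mathbb R$ we therefore have

$$[\Lambda:\Lambda']\operatorname{Newt}(f)=\operatorname{Newt}(P)+\operatorname{Newt}(\hat f/P).$$

A face of a Minkowski sum determines the corresponding faces of its summands. So functionals that select different faces of $\operatorname{Newt}(P)$ also select different faces of $\operatorname{Newt}(f)$. Taking generic functionals shows that $\operatorname{Newt}(f)$ has at least as many vertices as $\operatorname{Newt}(P)$.

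Now fix an edge of $\operatorname{Newt}(P)$, with edge polynomial $\psi$. Choose a functional that is generic among those selecting this edge. Its kernel in $\Lambda$ is then $\mathbb Z\varepsilon$, with $\varepsilon$ parallel to the edge. Put $X=e^{\varepsilon t}$. Up to monomials, the leading parts of $f$ and $P$ for this functional are $\phi(X)$ and $\psi(X^k)$, for a polynomial $\phi$ and an integer $k\ge1$. Leading parts multiply, so

$$\psi(X^k)\quad\text{divides}\quad\prod_\chi\phi(\chi(\varepsilon)X).$$

Suppose $\phi$ has at most two terms. Then any two nonzero roots of this product, in an algebraic closure of $K(t)$, have a root of unity as their ratio. The same would hold for $\psi$, contrary to the hypothesis.

Hence $f$ has an exponent in the relative interior of the selected edge of $\operatorname{Newt}(f)$. Different edges of $\operatorname{Newt}(P)$ give different such exponents, and none of them is a vertex. □

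**Definition 3.** *Let a matrix have simple eigenvalues $\lambda_a$ and eigen-coordinates $\pi_a$, and let $q=\sum_{a,b}q_{ab}\pi_a\pi_b$ be a quadratic form with $q_{ab}=q_{ba}$. A family $(\lambda_a)_{a\in I}$ is* generic for $q$ *if it is $\mathbb Q$-independent, the matrix $(q_{ab})_{a,b\in I}$ has rank three, and*

$$q_{aa}\ne0,\qquad q_{ab}^2\ne\cos^2(\pi r)\,q_{aa}q_{bb}\qquad(a,b\in I,\ a\ne b,\ r\in\mathbb Q). \tag{11}$$

The ratio $\varrho$ of the roots of $q_{aa}X^2+2q_{ab}X+q_{bb}$ satisfies $\varrho+2+\varrho^{-1}=4q_{ab}^2/(q_{aa}q_{bb})$. Thus (11) says that $\varrho$ is not a root of unity. This is unaffected by rescaling the coordinates. Recall also that a quadratic form of rank three is irreducible over every field of characteristic zero containing its coefficients.

## 4 Lower bounds for the indirect method

Throughout this section, $(D,E,U)$ is an arbitrary coupled triple. One may take, for instance, $m=2$, $E=U=I$ and $D=\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

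### 4.1 Arbitrary initialization

An initial state can store some switching times in advance. We therefore construct a problem with too many independent switching times to store.

**Example 1.** Let $n\ge4$, $C=0$, $Q=0$, $T=1$ and $x_0=0$. The matrices $A$ and $\tilde B$ can be prescribed freely through the choice of $A,B,F$. Put $M=(n(n+1)/2)^3$ and $\omega_0=2\pi M$.

*A first choice.* Choose $A$ so that $\dot p=-A^\intercal p$ reads

$$\dot p_3=-p_3-\omega_0p_4,\qquad \dot p_4=\omega_0p_3-p_4,$$

with all other coordinates constant. Let $\tilde B^\intercal p=p_1\bar c+\delta(p_2+p_3)\nabla\mathfrak q(\bar c)$, with $\delta>0$ small. From $p(0)=(1,a,1,0,\dots,0)$ we obtain

$$c(t)=\bar c+\delta\,(a+e^{-t}\cos\omega_0t)\,\nabla\mathfrak q(\bar c).$$

For $a=0$ this curve stays in $\mathcal V$, and $\mathfrak q(c(t))$ has exactly $2M$ zeros in $[0,1]$, all simple and interior. These properties persist for $p(0)=s$ in a small ball $O$ around $(1,0,1,0,\dots,0)$, and under small changes of $(A,\tilde B)$. Let $T_k(s)$ be the zero numbered $2k-1$, for $k\in\overline M$. These functions are analytic on $O$.

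*The functions $1,T_1,\dots,T_M$ are linearly independent.* Put $t_k=(4k-3)/(4M)$. Along the line parametrized by $a$,

$$T_k=t_k+\psi(e^{t_k}a),$$

where $\psi$ is the local inverse at $0$ of $t\mapsto e^{-t}\sin\omega_0t$. The function $\psi$ is not a polynomial. Otherwise $e^{-\psi(a)}\sin(\omega_0\psi(a))=a$ would hold on $\mathbb C$, although the left side has infinitely many zeros.

If $\sum_k\beta_kT_k$ is constant, comparing Taylor coefficients therefore gives $\sum_k\beta_ke^{jt_k}=0$ for infinitely many positive integers $j$. Letting $j\to\infty$ gives $\beta=0$. Independence is witnessed by a determinant of values at $M+1$ points, so it also survives small changes of $(A,\tilde B)$.

*The final choice.* Perturb $A$ so that its eigenvalues are $\mathbb Q$-independent. Almost every matrix has this property, because the product of a given nontrivial integer combination over all orderings of the eigenvalues is a nonzero polynomial in $A$.

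Next perturb $\tilde B$ so that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $-A^\intercal$ are generic for $q(p)=\mathfrak q(\tilde B^\intercal p)$. For complex $\tilde B$, the images of the eigenvectors under $\tilde B^\intercal$ are arbitrary. Each remaining requirement of Definition 3 thus excludes only the zeros of a nonzero polynomial in $\tilde B$. Almost every real $\tilde B$ therefore works.

For $s\in O$, the extremal from $(0,s)$ is unique, and its control $u_s$ has exactly $2M$ jumps. By (7), **$u_s$ is the unique global minimizer of (1)(2) for the endpoint that it reaches.**

**Theorem 1.** *In Example 1, suppose that every $u_s$, $s\in O$, is the output of some regular solution of a constrained LCS of dimension $N$. Then*

$$N\ge\frac{n(n+1)}2 .$$

*There is such a constrained LCS of dimension $n(n+3)/2$.*

The initial state may depend on $s$ in any way, even non-measurably. In particular, it may be selected by arbitrary boundary conditions.

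We prepare the proof with a lemma. Apply Lemma 4 and use the notation of Section 3.2. Put $\theta_k=T_k-T_k(\bar s)$, and let $\Theta_I=\operatorname{span}_{\mathbb C}(\theta_k:k\in I)$. The space $\Theta=\Theta_{\overline M}$ has dimension $M$ and lies in $V_r$. Write $q$ in eigen-coordinates and set

$$\pi^k=\big(\pi_a(s)e^{\lambda_aT_k}\big)_{a\in\overline n}.$$

Then $q(\pi^k)=0$. So each $\theta_k$ is a root of a nonzero exponential polynomial over $K_*$.

The lemma says that a system which has computed many linear combinations of the switching times has nearly computed many individual ones.

**Lemma 7.** *Let $d_i=\dim(\Theta\cap V_i)$. There is a set $\mathcal B_i\subset\overline M$ with at most $N$ elements such that $V_i+\Theta_{\mathcal B_i}$ contains at least $d_i-N$ of the $\theta_k$.*

*Proof.* Put $\gamma_a^k=\pi_a^k\,\partial_aq(\pi^k)$. Differentiating $q(\pi^k)=0$ shows that

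$$\rho_k=\sum_a\gamma_a^k\otimes\lambda_a\theta_k\in\mathbb F\otimes_{\mathbb Q}\Theta$$

belongs to $\mathcal N_{K_0}(\Theta)$.

*Step 1: each $\gamma^k$ is generic over the others.* Let $K^{(k)}=K_*\langle\Theta_{\overline M\setminus\{k\}}\rangle$. Each $\theta_j$ contributes at least one relation, while $\operatorname{rel}_{K_*}(\Theta)\le M$. Lemma 5 therefore gives $\operatorname{rel}_{K^{(k)}}(\mathbb C\theta_k)=1$. By Lemma 5(4), every polynomial over $K^{(k)}$ that vanishes at $\pi^k$ is a multiple of $q$.

Suppose $\sum_a\beta_a\gamma_a^k=0$ with $\beta_a\in K^{(k)}$. Then $\sum_a\beta_a\pi_a\partial_aq$ is a scalar multiple of $q$. Comparing the coefficients of $\pi_a^2$ shows that all the $\beta_a$ are equal. Consequently:

$(*)$ Every subspace of $\mathbb F^n$ that is defined over $K^{(k)}$ and contains $\gamma^k$ also contains the hyperplane $\mathcal G=\{\gamma:\sum_a\gamma_a=0\}$.

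In particular $\gamma^k\ne0$. The $\lambda_a\theta_k$ are $\mathbb Q$-independent, so the span $\mathcal P$ of the $\rho_k$ has dimension $M$.

*Step 2: an upper bound on a rank.* Both $\mathcal P$ and $\mathcal N_{K_0}(V_i)$ lie in $\mathcal N_{K_0}(V_i+\Theta)$. By Lemma 5(2), the latter has dimension at most $\dim V_i+M-d_i+N$. With (10), it follows that

$$\dim\big(\mathcal P\cap\mathcal N_{K_0}(V_i)\big)\ge d_i-N.$$

Let a bar denote the image modulo $V_i$, so that $\bar\rho_k\in\mathbb F\otimes_{\mathbb Q}(V_r/V_i)$. The intersection above maps to zero. Hence

$$\dim\operatorname{span}(\bar\rho_1,\dots,\bar\rho_M)\le M-d_i+N. \tag{12}$$

*Step 3: a lower bound on the same rank.* We use the generic-vector argument of matroid theory [10]. Let $I$ be the set of $k$ for which $\bar\rho_k$ is a linear combination of the other $\bar\rho_j$. Every linear dependence among the $\bar\rho_j$ involves only indices in $I$. Let $b$ be the complex dimension of the span of the $\bar\theta_k$, $k\in I$.

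For $k\in I$, consider the vectors $\gamma\in\mathbb F^n$ such that

$$\sum_a\gamma_a\otimes\lambda_a\bar\theta_k\in\operatorname{span}(\bar\rho_j:j\in I\setminus\{k\}).$$

They form a subspace containing $\gamma^k$. This subspace is defined over $K^{(k)}$, because in a $\mathbb Q$-basis of $V_r/V_i$ the $\bar\rho_j$ with $j\ne k$ have coordinates in $K^{(k)}$. By $(*)$, it contains $\mathcal G$.

Apply this to $b$ indices in $I$ whose $\bar\theta_k$ are independent. It follows that the $\bar\rho_k$, $k\in I$, span a space of dimension at least $(n-1)b\ge2b$. Combining this with (12) gives

$$M-|I|+2b\ \le\ M-d_i+N\ \le\ M-|I|+b+N.$$

The last inequality holds because $M-d_i$ is the rank of all the $\bar\theta_k$. Hence $b\le N$ and $|I|\ge d_i-N$. Let $\mathcal B_i\subset I$ index a basis of the span of the $\bar\theta_k$, $k\in I$. □

*Proof of Theorem 1.* The upper bound is Proposition 1(3). For the lower bound, suppose $N<n(n+1)/2$, so that $(N+1)^3\le M$.

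The sequence $d_i$ rises from $0$ to $M$ in steps of at most one. Choose $0=i_0<\dots<i_{N+1}$ with $d_{i_l}=l(N+1)^2$. Let $\mathcal B$ be the union of the sets $\mathcal B_{i_l}$ for $l\ge1$, so that $|\mathcal B|\le N(N+1)$. Put $V_i'=V_i+\Theta_{\mathcal B}$.

For $1\le l\le N+1$, the space $V'_{i_l}$ contains at least $l(N+1)^2-N$ of the $\theta_k$. The space $V'_{i_{l-1}}$ contains at most $(l-1)(N+1)^2+N(N+1)$ of them, which is one fewer. There are thus at least $N+1$ indices $i$ such that

$$\theta_k\in V_i'\setminus V_{i-1}'\quad\text{for some }k. \tag{13}$$

Consider $\delta_i=\operatorname{rel}_{K_0}(V_i')-\dim V_i'$. Lemma 5 gives $\delta_0\ge0$ and $\delta_i\le N$. If $V_i'\ne V_{i-1}'$, put $K=K_0\langle V_{i-1}'\rangle$. Then (9) and Lemma 5 give

$$\delta_i-\delta_{i-1}=\operatorname{rel}_K(\mathbb C\sigma_i)-1\ge0.$$

So $\delta_i$ increases at most $N$ times. At one of the indices in (13), we therefore have $\operatorname{rel}_K(\mathbb C\sigma_i)=1$.

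At this index, write $\theta_k=\kappa\sigma_i+\theta'$ with $\kappa\ne0$ and $\theta'\in V'_{i-1}$. Then $\pi_a^k=\beta_ae^{\kappa\lambda_a\sigma_i}$ with nonzero $\beta_a\in K$. The polynomial

$$P(X)=q(\beta_1X_1,\dots,\beta_nX_n)$$

satisfies the hypotheses of Lemma 6, with $\mu_a=\kappa\lambda_a$. Its Newton polytope is a simplex with $n$ vertices and $n(n-1)/2$ edges. Thus $f_i$ has at least $n(n+1)/2$ exponents. It has at most $N$, a contradiction. □

### 4.2 Almost all problems

If the initial state is computed semialgebraically from $(x(0),p(0))$, a single jump already forces quadratic dimension. In this subsection $q=\mathfrak q\circ L$. The following proposition is proved in Appendix B.

**Proposition 2.** *Let $n\ge\max(m,3)$. For Lebesgue-almost every $(A,B,C,F,Q)$ with $Q$ positive definite, there are $T>0$, an open ball $O\subset\mathbb R^{2n}$ and an ordering $(S_-,S_+)$ of the modes $S,S'$ such that the following hold.*

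1. *The matrix $\mathcal A_{S_-}$ has $2n$ distinct eigenvalues $\pm\lambda_1,\dots,\pm\lambda_n$. Every choice of one eigenvalue from each pair is generic for $q$.*
2. *Each $z_0\in O$ starts a unique extremal on every $[0,T']$ with $T'\le T$. This extremal crosses $\{q=0\}$ once, transversally, at a time $\tau(z_0)\in(0,T)$ that is analytic in $z_0$. There it passes from $S_-$ to $S_+$, and its control $u_{z_0}$ jumps.*
3. *The control $u_{z_0}$ is the unique global minimizer of (1)(2) for the endpoints of this extremal.*

**Theorem 2.** *In the setting of Proposition 2, consider a constrained LCS of dimension $N$ and a semialgebraic map $\Phi:O\to\mathbb R^N$. Suppose that, for every $z_0\in O$, a regular solution starts from $\Phi(z_0)$ and has output $u_{z_0}$. Then*

$$N\ge2n^2 .$$

*There is such a system with $N=2n^2+3n$ and $\Phi$ polynomial of degree two.*

*Proof.* The upper bound is Proposition 1(2). For the lower bound, apply Lemma 4 with $s=z_0$ and $T_1=\tau$. Now $K_0$ is algebraic over $K_*$.

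The germ $\theta=\tau-\tau(\bar s)$ is nonzero, since $\tau$ decreases at unit rate along the flow of $\mathcal A_{S_-}$. Let $i$ be the first index with $\theta\in V_i$, and put $K=K_0\langle V_{i-1}\rangle$. By (9), (10) and Lemma 5, $\operatorname{rel}_K(\mathbb C\sigma_i)=1$.

Write $\theta=\kappa\sigma_i+\theta'$ with $\kappa\ne0$ and $\theta'\in V_{i-1}$. In eigen-coordinates, the equation $q(e^{\mathcal A_{S_-}\tau}z_0)=0$ says that

$$P(X)=q\big(\beta_1X_1,\dots,\beta_nX_n,\ \beta_{-1}X_1^{-1},\dots,\beta_{-n}X_n^{-1}\big)$$

vanishes at $X_a=e^{\kappa\lambda_a\sigma_i}$, for certain nonzero $\beta_{\pm a}\in K$. The Newton polytope of $P$ is the cross-polytope with vertices $\pm2e_a$. It has $2n$ vertices and $2n(n-1)$ edges. By (11), its edge polynomials satisfy the hypothesis of Lemma 6.

It remains to show that $P$ is irreducible. Suppose $P=P_1P_2$. The part of $P$ of highest total degree is a quadratic form of rank three, which is irreducible. So the highest part of one factor, say $P_1$, is a monomial.

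For $n\ge3$, all two-dimensional faces of the cross-polytope are triangles. By Theorem 5, $\operatorname{Newt}(P_1)$ is a point or a homothetic copy of the cross-polytope. In the second case its highest face would be a facet rather than a point. Hence $P_1$ is a monomial, that is, a unit.

Lemma 6 now shows that $f_i$ has at least $2n+2n(n-1)=2n^2$ exponents. □

### 4.3 Keeping the state $(x,p)$

One may instead keep the $2n$ states and give up uniqueness. The next theorem shows the consequence for shooting.

**Theorem 3.** *In the setting of Proposition 2, let a constrained LCS with state $z$ admit all the extremals from $O$, with their controls, as solutions. Then, for almost every $z_0\in O$:*

1. *the switch can be moved to any time near $\tau(z_0)$, and the result is still a solution from $z_0$;*
2. *the optimal extremal is not isolated, in the uniform norm on $z$, among the solutions with the same $x(0)$ and $x(T)$.*

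*Proof.* Let $R_\pm$ be the set of $z$ at which the velocity and control of mode $S_\pm$ belong to the graph. Each $R_\pm$ is a finite union of polyhedral cones. It is therefore closed, and its boundary lies in finitely many hyperplanes.

The switching point $z(\tau)$ belongs to $R_-\cap R_+$. It depends analytically on $z_0$ and covers an open piece of a quadric of rank three. Such a piece lies in no hyperplane. So for almost every $z_0$, the switching point is interior to both $R_-$ and $R_+$. Fix such a $z_0$.

Take $(z_0',\tau')$ near $(z_0,\tau(z_0))$. Follow $S_-$ from $z_0'$ until time $\tau'$, and $S_+$ afterwards. Near the switch, this trajectory lies in $R_-\cap R_+$. Earlier, it coincides with the extremal from $z_0'\in O$. Later, it coincides with the extremal obtained by flowing backwards from its endpoint through the transversal crossing, and that extremal also starts in $O$. The trajectory is therefore a solution. This proves part 1.

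For fixed $x(0)$ and $\tau'$, the endpoint $x(T)$ is affine in $p(0)$. If its linear part is invertible at $\tau'=\tau(z_0)$, adjust $p(0)$ continuously with $\tau'$ to keep $x(T)$ fixed. Otherwise keep $\tau'=\tau(z_0)$ and move $p(0)$ in the kernel. Either construction proves part 2. □

**Remark.** For constant $\zeta$, Theorem 3 applies to [16, (14)] whenever that system admits these extremals. It continues to apply after adding any finite set of valid linear or complementarity constraints. This does not conflict with [16, Theorem 2], which asserts necessity and states the Weierstrass condition separately.

## 5 Conclusion

For uncoupled data, the normal maximum principle for (1)(2) is a constrained LCS with $2n$ states. For every coupled triple $(D,E,U)$, the worst-case dimension needed to generate optimal controls by regular solutions is at least quadratic in $n$, even with arbitrary initialization. On both families studied here, the quadratic lift is optimal up to $O(n)$ states.

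These bounds concern exact formulations in LCS form. They do not restrict a code that evaluates the quadratic switching functions directly. Three questions remain open: (i) the exact linear terms in Theorems 1 and 2; (ii) whether Zeno or non-unique auxiliary trajectories can lower the dimension; (iii) the corresponding bounds when $x(T)$ is free.

## A Results on transcendence and polytopes

We use Ax's theorem in the following special case. See also [8, Theorem 5.1].

**Theorem 4** ([1, Theorem 3]). *Let $\phi_1,\dots,\phi_k$ be holomorphic germs in the variables $s_1,\dots,s_{n_0}$ that are $\mathbb Q$-independent modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(\phi_1,\dots,\phi_k,e^{\phi_1},\dots,e^{\phi_k}\big)\ge k+\operatorname{rank}\big(\partial\phi_i/\partial s_j\big).$$

**Theorem 5** ([15]). *If every two-dimensional face of a polytope is a triangle, then each of its Minkowski summands is a point or a translate of a positive multiple of that polytope.*

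## B Proof of Proposition 2

### B.1 Genericity

We may use $(\tilde A,\tilde B,C,Q)$ as parameters, since they are related to $(A,B,C,F,Q)$ by a diffeomorphism. The matrix $L=(G^\intercal WC\ \ \tilde B^\intercal)$ is onto for almost all parameters. Indeed, $n\ge m$, its first block generically has rank $m$, and its second block is arbitrary. We may also assume that $\tilde B$ has no zero column.

We prove part 1 for both $\mathcal A_S$ and $\mathcal A_{S'}$. These matrices are Hamiltonian, so their spectra are symmetric about zero. Simplicity of the spectrum and Definition 3 impose countably many requirements. By Chevalley's theorem, the complex parameters at which a given requirement fails, for some choice of eigenvalues and eigenvectors, form a constructible set. A constructible set that misses a nonempty Euclidean open set lies in a hypersurface, so its real points form a null set. It therefore suffices to satisfy each requirement on some open set.

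Take $C=0$, $\tilde A=\Lambda_0/\epsilon$ and $Q=2\Lambda_0/\epsilon$, where $\Lambda_0$ is diagonal with positive, $\mathbb Q$-independent entries. For fixed $\tilde B$ and either mode $R$,

$$\epsilon\mathcal A_R\longrightarrow\begin{pmatrix}\Lambda_0&0\\2\Lambda_0&-\Lambda_0\end{pmatrix}\qquad(\epsilon\to0).$$

The limit has simple spectrum, with eigenvectors $(e_a,e_a)$ and $(0,e_a)$. The map $L$ sends both to $\tilde B^\intercal e_a$. As in Example 1, choose these $n$ vectors so that their Gram matrix for $\mathfrak q$ has rank three and satisfies (11). All requirements then hold in the limit. Any single one consequently holds for small $\epsilon$, and on a complex neighbourhood of the corresponding parameter.

### B.2 A transversal crossing

Since $L$ is onto, $q$ has rank three and $\Sigma=\{z:Lz\in\mathcal V,\ q(z)=0\}$ is a nonempty smooth hypersurface. Since $q$ is irreducible, every polynomial that vanishes on $\Sigma$ is a multiple of $q$.

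The two modes give the same derivative $\dot q$ of $q$, because $(\mathcal A_S-\mathcal A_{S'})z=\mathbb J\nabla q(z)$ is orthogonal to $\nabla q(z)$. In the eigen-coordinates of $\mathcal A_S$, the diagonal coefficients of $\dot q$ are $2\lambda_aq_{aa}$. So $\dot q$ is not a multiple of $q$. Moreover $\nabla_pq(z)=\tilde B\nabla\mathfrak q(Lz)$ is a nonzero linear map. We can thus choose $\bar z\in\Sigma$ with

$$\dot q(\bar z)\ne0,\qquad\nabla_pq(\bar z)\ne0.$$

Order the modes so that $(h_{S_+}-h_{S_-})\circ L$ increases through $\bar z$. For small $T$, let $O$ be a sufficiently small ball around $e^{-\mathcal A_{S_-}T/2}\bar z$.

Along (5), $|\dot z|$ is bounded by a constant times $|z|$. Every extremal from $O$ therefore stays within a constant multiple of $T$ from $\bar z$. There it uses only the two modes, and $q$ is strictly monotone along it. This gives uniqueness and a single crossing. The implicit function theorem gives the analyticity of $\tau$. This proves part 2.

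### B.3 Global optimality

The estimate below is a short-time sufficiency argument of the kind used for broken extremals [13]. Its implied constants are independent of small $T$ and of $z_0\in O$.

Let $\Delta(t)=y^{S_+}(c(t))-y^{S_-}(c(t))$, and let $\bar\Delta$ be the same difference at $c=L\bar z$. Then $b=\tilde B\bar\Delta=\pm\nabla_pq(\bar z)$ is nonzero.

Take an admissible $y$ with the same endpoints as the extremal. Choose the mode $R(t)$ in (6) measurably, and put $\rho=y-y^{R(t)}(c(t))$. Then

$$\delta y=\vartheta\Delta+\rho,\qquad\vartheta(t)\in\{-1,0,1\}.$$

Set $\alpha=\|\vartheta\|_{L^1}$ and $\beta=\|\rho\|_{L^1}$. By (6) and transversality, there is $\epsilon_1>0$ such that

$$\int_0^T\big(h(c)-\varphi_c(y)\big)\,dt\ \ge\ \epsilon_1\int_0^T\big(|\vartheta|\,|t-\tau|+|\rho|^2\big)\,dt\ \ge\ \epsilon_1\Big(\frac{\alpha^2}4+\frac{\beta^2}T\Big).$$

Let $\Upsilon(t)=\int_0^t\vartheta$. We have $\|\delta y-\vartheta\bar\Delta\|_{L^1}=O(\beta+T\alpha)$. Variation of constants then gives, uniformly in $t$,

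$$\delta x(t)=\Upsilon(t)\,b+O(\beta+T\alpha).$$

Since $\delta x(T)=0$ and $b\ne0$, it follows that $\Upsilon(T)=O(\beta+T\alpha)$. Hence

$$\begin{aligned}\int_0^T\delta x^\intercal C^\intercal WG\,\delta y\,dt&=\tfrac12\Upsilon(T)^2\,b^\intercal C^\intercal WG\bar\Delta+O\big((\alpha+\beta)(\beta+T\alpha)\big)\\&=O(\sqrt T)\Big(\alpha^2+\frac{\beta^2}T\Big).\end{aligned}$$

Insert these estimates into (7), and recall that $\tilde Q$ is positive semidefinite. For small $T$ we obtain $J>J^*$ unless $\alpha=\beta=0$, that is, unless $\delta y=0$. This proves part 3. □
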